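# Asymptotically Minimax Optimal User Association in the Presence of a Strategic Jammer Using an Index Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless network, the user association rule determines how many users a jammer can trap at a base station (BS). We consider the network of Chine, Jagtiani, Nalavade and Kasbekar, and replace its random jammer by one that observes the queues and picks an allowed set of channels in every slot. We assume that the unjammed BSs can always carry the load, and that the departure probabilities on jammed channels are comparable to a common value $\delta$. For a fixed network and a horizon $T$, we prove that the minimax average holding cost is $(\kappa^*+o(1))\log\tau$ as $\tau=\min(T,1/\delta)\to\infty$, where $\kappa^*$ is the value of an explicit linear program. If the jammer may pick any $b$ channels, then a linear index policy read off from this program is optimal up to an additive $O(\log\log\tau)$, even among policies that know the future. A variant that detects past jamming comes arbitrarily close to $\kappa^*$ and has bounded cost against all jammers that do not observe the traffic. It also nearly preserves the cost of the Whittle index policy under random jamming. The Whittle index policy itself can miss $\kappa^*$ by an arbitrarily large factor. We also determine the long-run minimax cost up to network-dependent constant factors at every jamming strength and every load bounded away from zero.

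## I. Introduction

Wireless networks increasingly carry traffic for which delay is critical. In a dense deployment, several base stations (BSs) can serve an arriving user, and choosing among them is called *user association*. This choice is more consequential when the network is under attack, since a user whose BS is subsequently jammed may wait for a long time. Jammers range from simple constant or random emitters to devices that monitor the network and react to it [2].

Chine, Jagtiani, Nalavade and Kasbekar [1] introduced a queueing model of user association under jamming. They studied its Whittle indexability [3] and showed by simulation that the Whittle index policy improves on several standard rules. In their model, each channel is jammed with a fixed, known probability, whatever the state of the network. This leaves three questions open. How much delay can an attacker cause by choosing its targets? Which association policy limits the damage best? Is that policy an index policy?

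In this paper, we answer these questions for strong jamming. In each slot, the jammer picks a set of channels from a given family, e.g., any $b$ of the $K$ channels. The departure probabilities on jammed channels are comparable to $\delta$, and the unjammed BSs are assumed to have enough capacity for the load. We fix the network and let $\tau=\min(T,1/\delta)$ grow, where $T\le\infty$ is the horizon.

Our main result (Theorem 2) is that the minimax average cost equals $(\kappa^*+o(1))\log\tau$, where $\kappa^*$ is the value of a linear program. For a $b$-channel jammer, the program has a positive solution $w$, and assigning each user to the BS with the least value of (number of users)$/w_i$ is optimal up to $O(\log\log\tau)$. For $b=1$, this index is the current holding cost of the BS, regardless of the service rates. For equal holding costs and $b\le K/2$, it is the number of users. We also find the exact leading constant of the Whittle index policy, which can exceed $\kappa^*$ by an arbitrary factor (Theorem 4).

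The logarithmic growth is due entirely to the jammer's ability to observe the traffic. If past jamming can be detected, then a single policy is nearly minimax optimal, has bounded cost against every oblivious jammer, and nearly matches the Whittle index policy in the model of [1] (Theorem 3). Outside the strong jamming regime, we determine the order of the long-run minimax cost, up to the boundary of the stability region (Theorem 1).

Section II reviews related work, Section III gives the model, and Section IV treats stability. Sections V and VI prove lower and upper bounds, which Section VII combines. Section VIII considers weaker jammers, Section IX computes the index, and Section X evaluates earlier policies. Section XI concludes.

## II. Related Work

Whittle index policies for routing to parallel queues were developed in [4], [5], and were applied to user association in [6]. These works assume a known stochastic environment. Attacker–defender games on parallel queues were studied in [7], [8], where the attacker corrupts routing decisions. In our model, the attacker instead suppresses service.

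Adversarial queueing theory [9] and its wireless extensions [10] give stability conditions and order-of-magnitude backlog bounds when an adversary controls arrivals or link states. One lower bound in [10] disables the longer of two queues, a move that our jammer also makes. Competitive throughput under adversarial jamming is treated in [11]. These works do not give the minimax holding cost under random traffic.

The maximum of a stable queue grows logarithmically in time [12], and overflow exponents for shortest-queue routing with fixed servers were obtained in [13], [14]. Exponents of this kind appear in our linear program. The new difficulty is that a jammer can preserve the outcome of one rare overflow, change its targets, and build on that outcome. The idea of overriding a given dispatching rule only when it would violate a balance condition is due to Grosof, Scully and Harchol-Balter [15], who used it for size-based scheduling.

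The closest work is [1], whose arrivals, departures and costs we adopt. It considers neither a strategic jammer nor the distance of an index policy from optimality.

## III. System Model and Problem Formulation

There are $K\ge2$ BSs on separate channels. Write $[K]=\{1,\dots,K\}$, $x(U)=\sum_{i\in U}x_i$ and $|x|=x([K])$. In slot $n\ge0$, the number of arrivals is $A_n\sim\mathrm{Bernoulli}(p)$, where $0<p<1$. A slot has $M$ mini-slots. BS $i$ can serve $S_n^i\sim\mathrm{Bin}(M,r_i')$ users if it is not jammed, and $R_n^i\sim\mathrm{Bin}(M,r_i)$ users if it is jammed, where $0\le r_i<r_i'<1$. All these variables are independent. Put $\delta=\max_i r_i$, and assume that $r_i\ge\beta\delta$ for all $i$ and a fixed $\beta>0$. The case $\delta=0$ is allowed.

Let $\mathcal J$ be a family of proper subsets of $[K]$ whose union is $[K]$. The main example is the family $\mathcal J_b$ of all sets with at most $b$ elements, where $1\le b<K$. In slot $n$, the policy selects a BS $I_n$ and the jammer selects $J_n\in\mathcal J$. Let $D_n^i=R_n^i$ if $i\in J_n$, and $D_n^i=S_n^i$ otherwise. The numbers of associated users evolve as

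$$X_{n+1}^i=(X_n^i-D_n^i)^++A_n\mathbf 1\{I_n=i\},\qquad X_0=0. \tag{1}$$

Both sides may randomize and use the entire past, and the jammer may also see $I_n$. A jammer is *oblivious* if the sequence $(J_n)$ is independent of all the variables $A,S,R$ and of the policy's randomization.

Given holding costs $C_i>0$, define

$$V_T(\pi)=\sup_{\text{jammers}}\ \frac1T\sum_{n=0}^{T-1}\mathbb E\sum_iC_iX_n^i,\qquad V_T^*=\inf_\pi V_T(\pi).$$

For $T=\infty$, the time average is replaced by its upper limit.

By the *nominal model* we mean the model of [1] with the same $p,M,r_i',C_i$. There, the jammed sets are i.i.d. and need not lie in $\mathcal J$. Channel $i$ is jammed with probability $q_i\in(0,1)$, and then has a fixed departure probability $\hat r_i<r_i'$. For this model we assume the stability condition of [1]:

$$p<\bar\mu_i:=M\big(q_i\hat r_i+(1-q_i)r_i'\big)\quad\text{for all } i.$$

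From Section V onward, we assume that

$$p<M\sum_{i\notin J}r_i'\quad\text{for all }J\in\mathcal J. \tag{2}$$

Then the convex function

$$\varphi_J(t)=\mathbb E\,e^{t(A_n-S_n(J^c))}=(1-p+pe^t)\prod_{i\notin J}(1-r_i'+r_i'e^{-t})^M$$

equals $1$ at a unique point $\theta_J>0$, and is less than $1$ on $(0,\theta_J)$. For $x\ge0$, put

$$\|x\|=\max_{J\in\mathcal J}\sum_{i\in J}C_ix_i,\qquad \gamma(x)=\min_{J\in\mathcal J}\theta_J\,x(J^c).$$

Our linear program is

$$\kappa^*=\min\{\|x\|:\ x\ge0,\ \ \theta_J\,x(J^c)\ge1\ \text{ for all }J\in\mathcal J\}. \tag{3}$$

With $C_{\min}=\min_iC_i$, we have for every $x\ge0$

$$\|x\|\ge\kappa^*\gamma(x),\qquad \|x\|\ge C_{\min}|x|/K. \tag{4}$$

In particular, the minimum in (3) is attained and positive.

For a vector $w$ with positive entries, write $\gamma=\gamma(w)$, $W=|w|$, $v=\min_iw_i$ and $\kappa(w)=\|w\|/\gamma$. The *index* of BS $i$ is $Y_n^i=X_n^i/w_i$. A policy is *$(w,d)$-balanced* if $Y_n^{I_n}\le\min_jY_n^j+d$ in every slot. The index policy $\pi_w$ is the case $d=0$, with arbitrary tie-breaking.

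We write $\tau=\min(T,1/\delta)$ and $\Lambda=\log\tau$, and assume that $\tau<\infty$ wherever these symbols appear. The letters $B$ and $c$ denote positive constants that may change from line to line. They may depend on $K,M,\mathcal J,p,\beta,(r_i'),(C_i)$ and, where relevant, on $w$, a fixed $d$ and the nominal parameters. They never depend on $\delta$, $T$, the jammer, or the window length $\Delta$ introduced in Section VI.

## IV. Stability Analysis

We first record a standard random walk estimate.

**Lemma 1.** *Let $\xi_0,\xi_1,\dots$ be i.i.d. integers in $[-KM,1]$ with mean $-\epsilon<0$, and let $\theta>0$ satisfy $\mathbb Ee^{\theta\xi_0}=1$. For $z\ge0$, the expected number of terms observed until some block of consecutive terms has sum greater than $z$ is at most*

$$\frac{KM\,e^{\theta(z+1)}}{\epsilon(1-e^{-\theta})}.$$

*Proof.* Split the sequence into trials, each of which ends when its sum leaves $[0,z]$. A trial ends at a value of at least $-KM$, so its mean length is at most $KM/\epsilon$ by Wald's identity. Let $P$ be the probability that it ends above $z$. Optional stopping gives $1\le e^{-\theta}+Pe^{\theta(z+1)}$. The mean number of trials needed is $1/P$, and a second use of Wald's identity gives the claim. ∎

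Let $\mu_i^J=Mr_i$ for $i\in J$ and $\mu_i^J=Mr_i'$ otherwise. The spare capacity under the worst attack is

$$\epsilon=\min_{J\in\mathcal J}\sum_i\mu_i^J-p.$$

The *load based* policy selects a BS with the fewest users.

**Theorem 1.** *$V_\infty^*$ is finite if and only if $\epsilon>0$ and $\delta>0$. In that case,*

$$\frac c\epsilon\log\Big(2+\frac\epsilon\delta\Big)\le V_\infty^*\le V_\infty(\text{load based})\le\frac B\epsilon\log\Big(2+\frac\epsilon\delta\Big).$$

*For any $p_0>0$, the constants can be chosen uniformly over $p\in[p_0,1)$.*

*Proof.* For the upper bound, let $\alpha=\epsilon/(4KM^2)\le1/(4M)$. Put $\psi(x)=(e^{\alpha x}-1-\alpha x)/\alpha$ for $x\ge0$, and $\psi(x)=0$ for $x<0$. Write $u_i=e^{\alpha X_n^i}-1$ and $\xi^i=A_n\mathbf 1\{I_n=i\}-D_n^i$. Either $X_{n+1}^i=X_n^i+\xi^i$ or $X_{n+1}^i\le1$. Since $\psi(1)\le\alpha$ and $\xi^i\le1$, Taylor's formula gives

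$$\psi(X_{n+1}^i)\le\psi(X_n^i)+u_i\xi^i+\alpha(1+u_i)(\xi^i)^2+\alpha .$$

Also, $(\xi^i)^2\le A_n\mathbf 1\{I_n=i\}+MD_n^i$. Under the load based policy, the drift of $\sum_i\psi(X_n^i)$ is therefore at most

$$(1+\alpha)p\,u_{\min}-(1-\alpha M)\sum_i\mu_i^{J_n}u_i+B\alpha\ \le\ -\tfrac12\min(\epsilon,\beta\delta)\,u_{\max}+B\alpha .$$

Here we used $\sum_i\mu_i^{J_n}u_i\ge(p+\epsilon)u_{\min}+\beta\delta(u_{\max}-u_{\min})$. Summing over $n$ bounds the time average of $\mathbb Eu_{\max}$ by $B(1+\epsilon/\delta)$. Jensen's inequality gives the upper bound.

For the lower bound, fix a set $J$ attaining the minimum in the definition of $\epsilon$. While $J$ is jammed, $|X_{n+1}|\ge(|X_n|+\xi_n)^+$, where $\xi_n=A_n-\sum_iD_n^i$. This variable has mean $-\epsilon$, and $\mathbb P(\xi_n=1)\ge a_0:=p_0\prod_i(1-r_i')^M$.

If $J$ is jammed forever, then $|X_n|$ dominates the chain $Q_{n+1}=(Q_n+\xi_n)^+$ with $Q_0=0$. For $\epsilon\le0$, we have $\mathbb EQ_n\to\infty$. For $\epsilon>0$, taking stationary expectations in $((Q+\xi)^+)^2\ge Q^2+2Q\xi+(\xi^+)^2$ gives Kingman's bound $\mathbb EQ\ge a_0/(2\epsilon)$ [16]. Thus $V_\infty^*\ge c/\epsilon$.

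It remains to show that $V_\infty^*\ge(c/\epsilon)\log\rho$ whenever $\epsilon>0$, $\rho\delta\le\epsilon$, and $\rho$ exceeds a suitable constant. This also covers $\delta=0$. By Taylor's formula and Hoeffding's lemma, the root $\theta$ of Lemma 1 satisfies

$$1-\theta\epsilon+a_0\theta^2/2\ \le\ 1\ \le\ e^{-\theta\epsilon+\theta^2(KM+1)^2/8}.$$

Hence $c\epsilon\le\theta\le B\epsilon$. Let $z=(\log\rho)/(2\theta)$, and divide time into frames of $\lceil\rho/\epsilon^2\rceil$ slots. In each frame, jam $J$ until $|X_n|>z$. For the rest of the frame, jam a fixed set containing the queue that is longest at that moment.

By Lemma 1, the first phase has mean length at most $B\sqrt\rho/\epsilon^2$. For large $\rho$, it therefore ends within half a frame with probability at least $1/2$. The expected sum of all the $R_n^i$ in a frame is at most $B/\epsilon$. So the average cost is at least $C_{\min}(z/(4K)-B/\epsilon)\ge(c/\epsilon)\log\rho$. ∎

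## V. Lower Bounds on the Cost

The jammer constructed here repeatedly finds a violated constraint of (3), suitably scaled, and uses it to increase the total number of users. Once the state is sufficiently costly, it traps the users.

Let $\tau$ be large, and put

$$\ell=\Lambda-4\log\Lambda,\qquad N=\lceil B_0\Lambda\rceil,\qquad m=\lfloor\tau/(N\Lambda)\rfloor,$$

where the constant $B_0$ is chosen in each proof below. Partition the horizon into frames with lengths between $\lfloor\tau\rfloor$ and $2\lfloor\tau\rfloor$. Divide the first $Nm$ slots of each frame into $N$ intervals of length $m$. Call a frame *good* if:

- $R_n^i=0$ for all $i$ throughout these intervals; and
- for every $J\in\mathcal J$, each interval contains a block of consecutive slots over which $A_n-S_n(J^c)$ sums to more than $\ell/\theta_J$.

This event does not depend on the actions of either side. By Lemma 1 and Markov's inequality, its complement has probability at most

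$$KM\delta Nm+BNe^\ell/m\le B/\Lambda .$$

To *hold* at a state $x$ means to jam a set attaining the maximum in $\|x\|$ until the frame ends. Let $0\le h\le B\Lambda$. Suppose that, in every good frame, the jammer starts holding within $Nm$ slots at a state with $\|x\|\ge h$. The first $Nm$ slots form a fraction at most $2/\Lambda$ of the frame. The number of users that leave the held set is at most the sum of all the $R_n^i$ in the frame, whose mean is at most $2KM\delta\tau\le2KM$. Consequently,

$$\text{expected average cost}\ \ge\ h(1-B/\Lambda)(1-2/\Lambda)-B\ \ge\ h-B. \tag{5}$$

**Lemma 2.** *For large $\tau$, there is a deterministic jammer, observing only the queue lengths, against which every policy has expected average cost at least $\kappa^*\Lambda-B\log\Lambda$. This holds even if the policy knows the jammer's rule and all the variables $A,S,R$ in advance.*

*Proof.* Within each frame, the jammer proceeds in rounds. Let $x$ be the state at the start of a round. If $\|x\|\ge\kappa^*\ell$, the jammer holds. Otherwise, (4) provides a set $J$ with $x(J^c)<\ell/\theta_J$. The jammer jams $J$ until $|X_n|>|x|$, and then starts a new round.

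Consider the first $Nm$ slots of a good frame. During a round, no user leaves $J$. Hence

$$|X_n|\ge x(J),\qquad |X_{n+1}|\ge|X_n|+A_n-S_n(J^c).$$

If the round covers one of the blocks guaranteed for $J$, then at the end of that block $|X|>x(J)+\ell/\theta_J>|x|$, and the round ends. So, until holding begins, at least one round ends in each interval.

After $N$ rounds, $|X|\ge N$. For $B_0=K\kappa^*/C_{\min}$, this implies $\|X\|\ge\kappa^*\ell$ by (4). Thus (5) applies with $h=\kappa^*\ell$. The argument is valid for every sequence of association decisions, so knowledge of the future does not affect it. ∎

**Lemma 3.** *For fixed $w,d$ and large $\tau$, every $(w,d)$-balanced policy $\pi$ satisfies $V_T(\pi)\ge\kappa(w)\Lambda-B\log\Lambda$.*

*Proof.* Choose $J$ with $\theta_Jw(J^c)=\gamma$. Put $z=\ell/\gamma$ and $z'=z-d-1/v$. In each frame, jam $J$ until $\min_iY_n^i\ge z'$, and then hold. Before holding begins, a BS that receives a user has index at most $z$ just afterwards.

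In a good frame, consider an interval that is completed before holding begins. Some user must be sent to $J$ during this interval. Otherwise, the quantity

$$Z_n=\sum_{i\notin J}\min(X_n^i,w_iz)\in[0,\ell/\theta_J]$$

would satisfy $Z_{n+1}\ge Z_n+A_n-S_n(J^c)$ throughout the interval, which is impossible over the block guaranteed for $J$.

No user leaves $J$ during these intervals, so at most $Wz$ users can be sent there. Taking $B_0>W/\gamma$ therefore ensures that holding begins within $Nm$ slots. At that time, $\|X\|\ge z'\|w\|\ge\kappa(w)\ell-B$. Now apply (5). ∎

## VI. Structural Properties of Index Policies

Fix a positive vector $w$ and an integer $\Delta\ge2$. With the convention that $J_n=\emptyset$ for $n<0$, define

$$E_n(k)=\bigcup_{s=n-k}^{n-1}J_s^c,\qquad E_n=E_n(\Delta),\qquad \zeta=\frac{v\log\Delta}{\gamma},\qquad d_\Delta=\frac{\zeta}{2W}.$$

Thus $E_n$ consists of the BSs that were unjammed at least once in the last $\Delta$ slots. We bound the cost of every policy satisfying

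$$Y_n^{I_n}\le\min_{j\in E_n}Y_n^j+d_\Delta\quad\text{for all }n. \tag{6}$$

Let $\eta\in(0,1/2]$ and $\alpha=(1-\eta)\gamma$. For a state $x$, write $y_i=x_i/w_i$, and define

$$F_E(x)=\sum_{i\in E}e^{\alpha y_i},\qquad \omega_E(x)=\min_{\emptyset\ne U\subseteq E}\frac{x(U)+\zeta}{w(U)},\qquad G_E(x)=e^{\alpha\omega_E(x)},$$

the last two for nonempty $E$. One can view $\omega_E(x)$ as the level reached when a volume $\zeta$ is poured into the lowest queues of $E$. It is nonincreasing in $E$, and

$$\omega_E(x)\ge\min_{j\in E}y_j+\zeta/W,\qquad G_E(x)\le\Delta e^{\alpha y_j}\ \text{ for all }j\in E. \tag{7}$$

Let $\mathbb E_n$ denote expectation given the past and $(I_n,J_n)$.

**Lemma 4.** *There are constants $c_1,c_2\in(0,1]$ and $B_1,B_2\ge1$, independent of $\eta$, with the following property. If $X_n=x$, $J_n=J$ and $E\supseteq J^c$, then*

$$\mathbb E_nG_E(X_{n+1})\le(1-c_1\eta)G_E(x)+B_1\big(F_{J^c}(x)+\Delta\big). \tag{8}$$

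*Moreover, with $s_i=\delta$ for $i\in J$ and $s_i=1$ otherwise,*

$$\mathbb E_ne^{\alpha Y_{n+1}^i}-1\le(1-c_2s_i)(e^{\alpha y_i}-1)+B_2\mathbf 1\{I_n=i\}e^{\alpha y_i}. \tag{9}$$

*Proof.* Put $t_0=\gamma/(2W)\le\theta_J/2$ and $c_1=\min_J(1-\varphi_J(t_0))$. Convexity of $\varphi_J$ on $[t_0,\theta_J]$ gives

$$\varphi_J(t)\le1-c_1\eta\quad\text{for }t_0\le t\le(1-\eta)\theta_J. \tag{10}$$

This range contains $\alpha/w(U)$ for every $U\supseteq J^c$. Let $U$ attain the minimum in $\omega_E(x)$.

*Case 1: $x_j<M$ for some $j\notin J$.* Then $X_{n+1}^j\le M$, and (7) gives $G_E(X_{n+1})\le\Delta e^{\gamma M/v}$.

*Case 2: some $j\notin J$ lies outside $U$.* Then $y_j\ge\omega_E(x)$, since otherwise adding $j$ to $U$ would reduce the ratio. At most one user arrives, so $G_E(X_{n+1})\le e^{\gamma/v}G_E(x)\le e^{\gamma/v}F_{J^c}(x)$.

*Case 3: $U\supseteq J^c$, and $x_j\ge M$ for all $j\notin J$.* Then $X_{n+1}(U)\le x(U)+A_n-S_n(J^c)$. Using the same set $U$ at time $n+1$ gives $\mathbb E_nG_E(X_{n+1})\le\varphi_J(\alpha/w(U))G_E(x)$, and (10) applies.

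This proves (8). For (9), note that

$$e^{\alpha(x_i-D_n^i)^+/w_i}-1\le(e^{\alpha y_i}-1)e^{-\alpha D_n^i/w_i}.$$

Further, $\mathbb E_ne^{-\alpha D_n^i/w_i}\le1-(1-e^{-t_0})\mathbb P(D_n^i\ge1\mid J_n)$. The last probability is at least $\beta\delta$ for $i\in J$, and at least $r_i'$ otherwise. Finally, an arrival adds at most $e^{\gamma/v}e^{\alpha y_i}$. ∎

**Lemma 5.** *There is a constant $\Delta_0$ such that, for $\Delta\ge\Delta_0$, every policy $\pi$ satisfying (6) has*

$$V_T(\pi)\le\big(\kappa(w)+B\Delta^{-v/(4W)}\big)\Lambda+B\log\Delta .$$

*Proof.* Define

$$\bar G_n=\frac1\Delta\sum_{k=1}^\Delta G_{E_n(k)}(X_n).$$

We have $E_{n+1}(1)=J_n^c$ and $E_{n+1}(k+1)=E_n(k)\cup J_n^c$, so (8) applies to every term of $\bar G_{n+1}$. Also, $G_{E_n(k)\cup J_n^c}\le G_{E_n(k)}$, and $G_{J_n^c}\le\Delta F_{J_n^c}$ by (7). Therefore

$$\mathbb E_n\bar G_{n+1}\le(1-c_1\eta)\bar G_n+(B_1+1)F_{J_n^c}(X_n)+B_1\Delta. \tag{11}$$

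By (6) and (7), $Y_n^{I_n}\le\omega_{E_n(k)}(X_n)-\zeta/(2W)$ for every $k\le\Delta$. With $\sigma=v/(4W)$, it follows that $e^{\alpha Y_n^{I_n}}\le\Delta^{-\sigma}\bar G_n$. Summing (9) over $i$ gives

$$\mathbb E_nF_{[K]}(X_{n+1})\le F_{[K]}(X_n)-c_2\big(F_{J_n^c}+\delta F_{J_n}\big)(X_n)+K+B_2\Delta^{-\sigma}\bar G_n. \tag{12}$$

Now set $a=2(B_1+1)/c_2$ and $\eta=2aB_2\Delta^{-\sigma}/c_1$. Choose $\Delta_0$ so that $\eta\le1/2$. For $\Phi_n=\bar G_n+aF_{[K]}(X_n)$, inequalities (11) and (12) yield

$$\mathbb E_n\Phi_{n+1}\le\Phi_n-\frac{c_1\eta}2\bar G_n-\frac{ac_2}2\big(F_{J_n^c}+\delta F_{J_n}\big)(X_n)+B\Delta. \tag{13}$$

We use (13) twice, together with $\Phi_0\le B\Delta$. First, $c_1\eta/2\ge1/\Delta$, so

$$\mathbb E_n\Phi_{n+1}\le\big(1-c_2\delta/(2\Delta)\big)\Phi_n+B\Delta .$$

Hence $\mathbb E\Phi_n\le B\Delta(1+\min(n,\Delta/\delta))\le B\Delta^2\tau$ for $n<T$. By Jensen's inequality and $1/\alpha\le(1+2\eta)/\gamma$,

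$$\mathbb E\max_iY_n^i\le(1+2\eta)\Lambda/\gamma+B\log\Delta .$$

Second, summing (13) over $n$ bounds the time average of $\mathbb EF_{J_n^c}(X_n)$ by $B\Delta$. By Jensen's inequality, the time average of $\mathbb E\max_{i\notin J_n}Y_n^i$ is at most $B\log\Delta$.

The lemma follows from these two estimates and

$$\sum_iC_iX_n^i\le\|w\|\max_iY_n^i+B\max_{i\notin J_n}Y_n^i.\qquad∎$$

## VII. Minimax Optimality

**Theorem 2.** *Assume (2), fix all parameters other than $(r_i)$ and $T$, and let $\tau=\min(T,1/\delta)\to\infty$.*

*(a) For fixed $w$ and $d$, every $(w,d)$-balanced policy $\pi$ satisfies*

$$V_T(\pi)=\kappa(w)\log\tau+O(\log\log\tau).$$

*(b) The minimax cost is $V_T^*=(\kappa^*+o(1))\log\tau$.*

*(c) If (3) has a minimizer $w^*$ with positive entries, then*

$$\kappa^*\log\tau-B\log\log\tau\ \le\ V_T^*\ \le\ V_T(\pi_{w^*})\ \le\ \kappa^*\log\tau+B\log\log\tau .$$

*Such a minimizer exists whenever $\mathcal J=\mathcal J_b$.*

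*Proof.* Take $\Delta=\lceil\Lambda^{4W/v}\rceil$. For large $\tau$, we have $d\le d_\Delta$, so a $(w,d)$-balanced policy satisfies (6). Lemmas 3 and 5 give (a).

Let $x$ minimize (3). Then $\kappa(x+t\mathbf 1)\to\kappa^*$ as $t\downarrow0$. Hence (a) and Lemma 2 give (b). They also give the inequalities in (c), since $\kappa(w^*)=\kappa^*$.

Finally, let $\mathcal J=\mathcal J_b$. Feasibility forces $x$ to have more than $b$ positive entries. So the $b$-th largest of the numbers $C_ix_i$, say $u$, is positive. Put

$$w_i^*=\max(x_i,u/C_i). \tag{14}$$

This preserves feasibility and the sum of the $b$ largest numbers $C_ix_i$, which is $\|x\|$. ∎

The policy $\pi_{w^*}$ needs no knowledge of $\delta$ or $T$, and no jamming detection. By Lemma 2, even knowledge of all future arrivals and channel outcomes would improve on its worst-case cost by at most $O(\log\log\tau)$.

## VIII. Performance Under Oblivious and Random Jamming

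A balanced policy keeps sending occasional users to a permanently jammed BS. This can be avoided if the network learns $J_n$ at the end of slot $n$.

Call a policy *$(w,\Delta)$-guarded* if it satisfies (6) and always has $I_n\in E_n$. Let $\pi_0$ be any rule that is a deterministic function of $X_n$, such as the Whittle index policy with fixed tie-breaking. Its *guarded version* follows $\pi_0$ when that choice meets these two conditions, and otherwise selects a BS of least index in $E_n$. If $E_n$ is empty, which can happen only in the nominal model, it follows $\pi_0$.

**Theorem 3.** *Assume (2) and fix a positive vector $w$. For all $\Delta$ above a constant, every $(w,\Delta)$-guarded policy $\pi$ has the following properties.*

*(a) $V_T(\pi)\le(\kappa(w)+B\Delta^{-c})\log\tau+B\log\Delta$.*

*(b) Against every oblivious jammer, $\mathbb E|X_n|\le B\log\Delta$ for all $n$ and all $\delta\ge0$.*

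*(c) If $\pi$ is the guarded version of $\pi_0$, then in the nominal model their expected costs differ by at most $B\Delta^{-c}$ in every slot.*

*Proof.* Part (a) is Lemma 5.

For (b), condition on $(J_n)$, so that the sets $E_n$ are deterministic. Take $\eta=1/2$, so that $\alpha=\gamma/2$. Write $H_n=\max_iY_n^i$ and $L_n=\min_{i\in E_n}Y_n^i$. For an arbitrary finite $n_0$, put

$$f=\max_{n\le n_0}\max_i\mathbb Ee^{\alpha Y_n^i},\qquad g=\max_{n\le n_0}\mathbb Ee^{\alpha L_n}.$$

Both are finite and at least $1$. We bound each in terms of the other.

Since $e^{\alpha d_\Delta}\le\Delta$, inequality (9) shows that $u_n=\mathbb Ee^{\alpha Y_n^i}-1$ satisfies

$$u_{n+1}\le\big(1-c_2\mathbf 1\{i\notin J_n\}\big)u_n+B_2\Delta g\,\mathbf 1\{i\in E_n\}.$$

For each $k\ge0$, consider the slots $s<n$ such that BS $i$ is unjammed in exactly $k$ slots strictly between $s$ and $n$. At most $\Delta+1$ of them have $i\in E_s$. Iterating the recursion therefore gives

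$$f\le B\Delta^2g. \tag{15}$$

Next, fix $1\le n\le n_0$, and put $E=E_n$ and $t=\alpha/w(E)$. For every slot $s$ with $(n-\Delta)^+\le s<n$, we have $J_s^c\subseteq E$. By (10), the variable $\xi_s=A_s-S_s(J_s^c)$ satisfies $\mathbb Ee^{t\xi_s}\le\rho:=1-c_1/2$. Call such a slot *low* if $X_s^j<M$ for some $j\notin J_s$. Then

$$X_{s+1}(E)\le\begin{cases}(w(E)-v)H_s+M,&\text{if $s$ is low},\\ X_s(E)+\xi_s,&\text{otherwise.}\end{cases}$$

We have $\alpha L_n\le tX_n(E)$. Split according to the last low slot, noting that slot $0$ is low when $n<\Delta$. This gives

$$e^{\alpha L_n}\le\sum_{s=(n-\Delta)^+}^{n-1}e^{\alpha(1-v/W)H_s+tM+t\sum_{k=s+1}^{n-1}\xi_k}+\mathbf 1\{n\ge\Delta\}\,e^{\alpha H_{n-\Delta}+t\sum_{k=n-\Delta}^{n-1}\xi_k}.$$

In each term, the variables $\xi_k$ are independent of the accompanying $H$. Since $\mathbb Ee^{\alpha H_s}\le Kf$, Jensen's inequality yields

$$g\le Bf^{1-v/W}+K\rho^\Delta f .$$

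Substitute this into (15). For large $\Delta$, the resulting coefficient of $f$ on the right is at most $1/2$. Hence $f\le(B\Delta^2)^{W/v}$, uniformly in $n_0$. Another use of Jensen's inequality proves (b).

For (c), run both policies with the same arrivals, jammed sets and services. Both states are bounded coordinatewise by the Markov chain

$$\bar X_{n+1}^i=(\bar X_n^i-D_n^i)^++A_n,\qquad \bar X_0=0.$$

Since $p<\bar\mu_i$, the function $\Psi(x)=\sum_ie^{tx_i}$ satisfies $\mathbb E[\Psi(\bar X_{n+1})\mid\bar X_n]\le(1-c)\Psi(\bar X_n)+B$ for a small $t>0$. In particular, $\sup_n\mathbb E|\bar X_n|^2\le B$. The sublevel sets of $\Psi$ are finite, and state $0$ is reachable from every state. By the geometric drift criterion [17, Ch. 15], the return time to $0$ has an exponential tail.

Let $k=\lfloor vd_\Delta\rfloor$. Suppose that $\bar X$ visits $0$ during $[(n-k)^+,n]$, and that $E_s=[K]$ throughout this interval. From that visit until time $n$, all indices are at most $k/v\le d_\Delta$. So $\pi_0$ is never overridden, and the two states agree at time $n$. This supposition fails with probability at most

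$$Be^{-ck}+(k+1)K(\max_iq_i)^\Delta\le B\Delta^{-c}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

With $\kappa(w)$ close to $\kappa^*$ and a large fixed $\Delta$, a single policy, independent of $\delta$ and $T$, has all three guarantees. For $\delta=0$, its long-run cost against oblivious jammers is bounded. By Theorem 1, the worst-case long-run cost of every policy is then infinite against jammers that observe the queues.

## IX. Index Computation

For $\mathcal J_b$, the program (3) has $O(K^b)$ constraints. Each coefficient $\theta_J$ is the root of a scalar equation, and (14) makes any solution positive. In the following cases, no optimization is needed.

**Lemma 6.** *Let $\mathcal J=\mathcal J_b$. Then $\kappa(w)=\kappa^*$ for:*

*(a) $w_i=1/C_i$, if $b=1$;*

*(b) $w_i=1$, if the $C_i$ are equal and $b\le K/2$;*

*(c) $w_i=1/\theta_{[K]\setminus\{i\}}$, if $b=K-1$.*

*Proof.* Enlarging $J$ increases $\varphi_J$ on $(0,\infty)$, and hence decreases $\theta_J$. So only the constraints for sets of size $b$ matter.

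For (a), the vector (14) has $C_iw_i^*=u$ for all $i$, and $\kappa$ is invariant under scaling.

For (b), we may take $C_i=1$. Let $J$ minimize $\theta_J$ among sets of size $b$. Then $\kappa(\mathbf 1)=b/((K-b)\theta_J)$. For any feasible $x$, the $K-b\ge b$ entries outside $J$ sum to at least $1/\theta_J$. So the largest $b$ of them sum to at least $\kappa(\mathbf 1)$.

For (c), the constraints are exactly $x_i\ge w_i$ for all $i$. ∎

## X. Comparison With Policies From Prior Work

Consider one BS in the nominal model. As in [1, Sec. IX], its Whittle index at state $x$ is determined as follows. Take the policy that accepts users exactly in the states at most $x$, and that pays a tax $\lambda$ in each rejecting slot. Let $\mathcal V$ be its relative value function. The index $\lambda(x)$ is the tax at which accepting and rejecting in state $x$ have equal value under $\mathcal V$.

**Lemma 7.** *The Whittle index of BS $i$ satisfies $\lambda_i(x)=pC_ix/(\bar\mu_i-p)+O(1)$ as $x\to\infty$.*

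*Proof.* Drop the subscript $i$, and let $x\ge M$. Let $D$ have the nominal service distribution. The defining condition is

$$\lambda=p\,\mathbb E[\mathcal V(x-D+1)-\mathcal V(x-D)].$$

To evaluate the difference, run two copies of the threshold policy with common arrivals and services, starting from $Z_0=x-D$ and $Z_0+1$. They stay one user apart, with the lower copy $Z_n$ moving by $A_n-D_n$, until they merge. They merge *at the bottom* when $D_n>Z_n$, and *at the top* when $Z_n=x$ and $A_n=1$. Let $\nu$ be the number of slots until they merge, and let $P$ be the probability of merging at the bottom.

The upper copy pays an extra $C$ in each of these slots, and an extra $\lambda$ in each slot with $Z_n=x$. The expected number of the latter slots is $(1-P)/p$. Hence $\lambda=pC\,\mathbb E\nu+\lambda(1-P)$, that is, $\lambda=pC\,\mathbb E\nu/P$.

The quantity $Z_0+\sum_{n<\nu}(A_n-D_n)$ is within $M$ of $0$ after a bottom merge, and within $M$ of $x$ after a top merge. Wald's identity gives $(\bar\mu-p)\mathbb E\nu=xP+O(1)$.

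Finally, a bottom merge occurs if $Z_0<x$ and all partial sums of $A_n-D_n$ are nonpositive. Since $p<\bar\mu$, this event has a positive probability that does not depend on $x$. So $P$ is bounded away from zero, and the claim follows. ∎

Besides the Whittle index and load based policies, [1] considers the *throughput based* policy, which maximizes $\bar\mu_i/(X_n^i+1)$.

**Theorem 4.** *Assume (2) and fix the nominal parameters. The Whittle index, load based and throughput based policies have worst-case cost $\kappa(w)\log\tau+O(\log\log\tau)$, with*

$$w_i=(\bar\mu_i-p)/C_i,\qquad w_i=1,\qquad w_i=\bar\mu_i,$$

*respectively. In particular, suppose that $\mathcal J=\mathcal J_1$, that $C_i,q_i,\hat r_i$ do not depend on $i$, and that $r_1'=\max_ir_i'$. Then, as $\tau\to\infty$,*

$$\frac{V_T(\text{load based})}{V_T^*}\to1,\qquad \frac{V_T(\text{Whittle})}{V_T^*}\to\frac{(K-1)(\bar\mu_1-p)}{\sum_{i\ge2}(\bar\mu_i-p)}.$$

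*The second limit exceeds $1$ unless all the $r_i'$ are equal, and it is unbounded over instances with $K=2$ and $M=1$.*

*Proof.* Each of the three policies is $(w,d)$-balanced for the stated $w$ and some fixed $d$. For the Whittle index policy, this follows from Lemma 7. So Theorem 2(a) applies.

In the special case, take $C_i=1$. Lemma 6(a) shows that $\kappa^*=\kappa(\mathbf 1)=1/((K-1)\theta_{\{1\}})$. For the Whittle weights, $\|w\|=w_1$, and $J=\{1\}$ minimizes both $\theta_J$ and $w(J^c)$. Hence $\kappa(w)=w_1/(\theta_{\{1\}}\sum_{i\ge2}w_i)$, which gives the ratio. For $K=2$, $M=1$ and $r_1'>r_2'$, the ratio diverges as $p\uparrow\bar\mu_2$. Condition (2) remains valid in this limit because $\bar\mu_2<r_2'$. ∎

For example, take $K=2$, $M=1$, $p=0.3$, $r'=(0.8,0.4)$, $\hat r_i=0.1$, $q_i=0.2$ and equal costs. Then $\bar\mu=(0.66,0.34)$, and the worst-case cost of the Whittle index policy is asymptotically nine times the optimum. By Theorem 3, guarding this policy with $w=\mathbf 1$ and a large $\Delta$ brings the factor arbitrarily close to one, with an arbitrarily small change in its nominal cost.

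## XI. Conclusions and Future Work

For a fixed network whose unjammed BSs can carry the load, we determined the minimax cost of user association under strong strategic jamming, including its leading constant. Against a $b$-channel jammer, a linear index policy attains this cost up to $O(\log\log\tau)$, whereas the Whittle index policy can lose an arbitrary factor. With jamming detection, one policy is nearly minimax optimal, has bounded cost against oblivious jammers, and nearly retains the nominal cost of the Whittle index policy.

Our error terms depend on the network, and we have not identified the second-order term of the minimax cost. Natural next steps are to find that term, to obtain bounds that are uniform in $K$, and to treat users that can reach only some of the BSs.
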